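\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gfrak}{\mathfrak{G}}
\newcommand{\LDA}{\lambda_{\mathrm{DA}}}
\newcommand{\LRT}{\lambda_{\mathrm{RT}}}
\newcommand{\Cbar}{\overline{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Existence and Uniqueness of Symmetric Offers\\ from Aggregated Distributed Energy Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Stackelberg game of Alshehri, Ndrio, Bose and Ba\c{s}ar, in which an aggregator buys energy from identical prosumers with concave increasing utilities, who share the cost of any net shortfall at a positive penalty price. For a smooth, fully supported and exchangeable distribution of capacities, their main theorem states that the prosumers have exactly one symmetric equilibrium at each price, and that the aggregator has an optimal price, which is unique under a curvature condition. We give a short proof. The prosumers' marginal penalties add up to a quantity that is monotone for every realization of the capacities. This yields an explicit inverse supply function, and the equilibrium is found by inverting it. The argument needs no fixed-point theorem, no multipliers and no second derivative of the penalty. It also avoids a monotonicity claim in the original proof that does not hold.
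\end{abstract}

\section{Introduction}

Owners of distributed energy resources (DERs) usually reach wholesale electricity markets through an aggregator. They promise energy before they know how much they will have, and one owner's surplus can cover another's shortfall. When the cost of the remaining deficit is passed back to them, their offers become strategically linked. To assess such an arrangement, one must first know that each price determines a supply.

Alshehri, Ndrio, Bose and Ba\c{s}ar address this question in \cite[Theorem 1]{ANBB}, on which their Price of Aggregation rests. They treat existence and uniqueness separately. For existence, they differentiate the expected penalty twice and invoke a general existence theorem for symmetric games; see \cite{Cheng} for this fixed-point result. For uniqueness, they split the expected marginal penalty into two terms, differentiate one of them along symmetric profiles, and examine the Karush--Kuhn--Tucker conditions in five cases. We know of no other proof. The later model of \cite{Gao}, for instance, has deterministic capacities and no shared penalty.

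In this paper, existence, uniqueness and continuity of the symmetric response all follow from one identity for the sum of the marginal penalties. The surrounding techniques are not new. Reducing symmetric equilibria to a scalar problem is standard; see Hefti \cite{Hefti}. Adding first-order conditions over players is familiar from Cournot theory \cite{BV}, and Khazaei and Zhao \cite[Appendix B]{KZ} use it for renewable aggregation under a different allocation rule. Games induced by sharing shortfall costs were studied earlier by Lin and Bitar \cite{LB}, and convexity of the expected penalty is already part of the argument in \cite{ANBB}. Our contribution is the identity \eqref{eq:key} and the proof built on it. We use no result from these papers.

Section \ref{sec:game} describes the game, states the theorem and explains the idea of the proof. In Section \ref{sec:price}, we observe that the curvature condition of \cite{ANBB} cannot hold at every price, and identify an interval on which it suffices. Section \ref{sec:example} works out an example, which also shows that a step of the original proof fails. Section \ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

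\section{The Prosumer--Aggregator Game}\label{sec:game}

The model is that of \cite{ANBB}. An aggregator $\Acal$ posts a price $\rho\geq0$. Each of $N$ prosumers then offers $x_i\in[0,\Cbar]$, before the random capacities $\bm{C}=(C_1,\ldots,C_N)\in[0,\Cbar]^N$ are revealed. With $z^+:=\max\{z,0\}$, write
\[
X:=\sum_j x_j,\qquad T:=\sum_j C_j,\qquad S:=\sum_j (x_j-C_j)^+
\]
for the total offer, the total capacity and the sum of the individual shortfalls. $\Acal$ sells $X$ at the day-ahead price $\LDA$. The net deficit $(X-T)^+$ is charged at the expected real-time price $\LRT>0$,\footnote{Positivity is implicit in \cite{ANBB}, whose proof divides by $\LRT$. It is also needed: if $\LRT=0$ and $u(z)=\gamma z$, then every profile is an equilibrium at $\rho=\gamma$.} and prosumer $i$ pays
\[
\phi_i:=\LRT\,(X-T)^+\,w_i,\qquad\text{where}\quad w_i:=\frac{(x_i-C_i)^+}{S}.
\]
Throughout, $0/0:=0$. The payoffs are
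\[
\pi_i(\bm{x},\rho):=\rho x_i+\E\big[u(d^0+C_i-x_i)-\phi_i\big],\qquad \pi_\Acal(\rho,\bm{x}):=(\LDA-\rho)X.
\]
Here $d^0>\Cbar$ is the nominal consumption, and the utility $u$ is nonnegative, concave and increasing on $(0,\infty)$. We do not assume that $u$ is differentiable, and write $u'$ for its right derivative.

A \emph{Stackelberg equilibrium} of this game $\Gfrak(\LDA,\LRT)$ consists of a Nash equilibrium $\bm{x}^*(\rho)$ among the prosumers for each $\rho\geq0$, together with a price $\rho^*$ that maximizes $\pi_\Acal(\rho,\bm{x}^*(\rho))$ over $\rho\geq0$. The response is \emph{symmetric} if $\bm{x}^*(\rho)=x^*(\rho)\bm{1}$ for all $\rho$, where $\bm{1}=(1,\ldots,1)$. In that case we put $X^*(\rho):=Nx^*(\rho)$.

\begin{assumption}[Capacities]\label{as:C}
The joint distribution function $F$ of $\bm{C}$ is smooth, so that $\bm{C}$ has a density. The distribution has support $[0,\Cbar]^N$ and is exchangeable, i.e., unchanged by permutations of the coordinates.
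\end{assumption}

\begin{theorem}[{Existence and Uniqueness, \cite[Theorem 1]{ANBB}}]\label{thm:main}
Under Assumption \ref{as:C}, the prosumers have exactly one symmetric Nash equilibrium $x^*(\rho)\bm{1}$ for each $\rho\geq0$, and $\Gfrak(\LDA,\LRT)$ has a Stackelberg equilibrium with this response. If
\begin{equation}\label{eq:curv}
\frac12(\LDA-\rho)\frac{d^2X^*(\rho)}{d\rho^2}<\frac{dX^*(\rho)}{d\rho}
\end{equation}
for all $\rho>0$, then there is only one Stackelberg equilibrium with symmetric response.
\end{theorem}

The existence of the two derivatives is understood to be part of condition \eqref{eq:curv}. To explain the proof, let
\[
K:=\#\{j: x_j>C_j\},\qquad \beta:=\frac{(X-T)^+}{S}
\]
be the number of prosumers who fall short and the fraction of their shortfall that the others do not cover.\footnote{The limit of this ratio as $N\to\infty$ appears in the mean-field analysis of \cite[Section 4]{ANBB}.} Away from kinks, the marginal penalties $m_i=\LRT^{-1}\,\partial\phi_i/\partial x_i$ satisfy
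\begin{equation}\label{eq:key}
\sum_{i=1}^N m_i=\mathbbm{1}_{\{T<X\}}+(K-1)^+\beta.
\end{equation}
Larger offers cannot reduce $X$, $K$ or $\beta$, so the right side is monotone. When everyone offers $x$, exchangeability makes each $\E[m_i]$ one $N$th of the expected sum. Each prosumer's marginal cost of supply is then
\begin{equation}\label{eq:p}
p(x):=\E\big[u'(d^0+C_1-x)\big]+\frac{\LRT}{N}\,\Prob\{T<Nx\}+\frac{\LRT}{N}\,\E\big[(K-1)^+\beta\big],
\end{equation}
with $K$ and $\beta$ evaluated at $x\bm{1}$. This function is continuous and strictly increasing on $[0,\Cbar]$. With $\rho_{\min}:=p(0)$ and $\rho_{\max}:=p(\Cbar)$, the symmetric response is
\begin{equation}\label{eq:x}
x^*(\rho)=\begin{cases}
0, & \rho\leq\rho_{\min},\\
p^{-1}(\rho), & \rho_{\min}<\rho<\rho_{\max},\\
\Cbar, & \rho\geq\rho_{\max}.
\end{cases}
\end{equation}

\section{Studying the Aggregator's Price}\label{sec:price}

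We have stated Theorem \ref{thm:main} with the hypotheses of \cite{ANBB}. Read literally, its last assertion is vacuous: $X^*$ is constant for $\rho>\rho_{\max}$, where \eqref{eq:curv} becomes $0<0$. The same concavity argument works when \eqref{eq:curv} is imposed only on the prices that matter to $\Acal$.

\begin{proposition}\label{prop:price}
Let Assumption \ref{as:C} hold, and let the prosumers respond symmetrically. If $\LDA>\rho_{\min}$ and \eqref{eq:curv} holds on $I:=(\rho_{\min},\min\{\LDA,\rho_{\max}\})$, then $\Acal$ has exactly one optimal price. If $\LDA\leq\rho_{\min}$, then the optimal prices form the interval $[0,\rho_{\min}]$, and no energy is traded.
\end{proposition}

The next section shows that these weaker hypotheses can be met.

\section{An Illustrative Example}\label{sec:example}

Take $N=2$, $\Cbar=1$, independent uniform capacities, and $u(z)=\gamma z$ with $\gamma>0$. Then $(K-1)^+\beta$ is the indicator that both prosumers fall short, and \eqref{eq:p} becomes
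\[
\frac{p(x)-\gamma}{\LRT}=\frac{\Prob\{C_1+C_2<2x\}+x^2}{2}
=\begin{cases}
3x^2/2, & 0\leq x\leq 1/2,\\
(4x-x^2-1)/2, & 1/2\leq x\leq 1.
\end{cases}
\]
If $\gamma<\LDA\leq\gamma+3\LRT/8$, then $X^*$ is a positive multiple of $\sqrt{\rho-\gamma}$ on $I=(\gamma,\LDA)$. Hence \eqref{eq:curv} holds on $I$, and the unique optimal price is $\rho^*=(\LDA+2\gamma)/3$.

The example also bears on the original proof. Step 2 of that proof, in the arXiv version of \cite{ANBB}, writes $\E[m_i]$ at $x\bm{1}$ as $F(x,\ldots,x)+h(x)$. Its Observation 2 asserts that $h$ is increasing, and uniqueness is deduced from this. Here $F(x,x)=x^2$, so
\[
h(1/2)=\tfrac38-\tfrac14=\tfrac18>0=h(1).
\]
The observation therefore fails. What uniqueness needs is that the whole sum $F+h$ be strictly increasing, and this follows from \eqref{eq:key}.

\section{Conclusions and Future Directions}\label{sec:conclusion}

Under Assumption \ref{as:C}, adding up the marginal penalties reduces the symmetric equilibrium problem to inverting the increasing function \eqref{eq:p}. Like \cite[Theorem 1]{ANBB}, the result makes no claim about asymmetric equilibria. The identity \eqref{eq:key} holds for unequal offers too, and it would be interesting to know whether it helps with that question or with heterogeneous prosumers.

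\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We compute the marginal penalties, add them up, and then solve the prosumers' and the aggregator's problems in turn.

Two routine facts justify the limits under expectations. First, by concavity, $u$ is Lipschitz on $[d^0-\Cbar,d^0+\Cbar]$, and outside a countable set of kinks, $u$ is differentiable and $u'$ is continuous. Second, $\bm{C}$ has a density, so for each fixed profile $\bm{x}$, almost surely
\begin{equation}\label{eq:as}
X\neq T,\quad\text{and for all $j$,}\quad x_j\neq C_j\ \text{ and }\ d^0+C_j-x_j\text{ is not a kink of }u.
\end{equation}

\emph{Step 1: The marginal penalty.} Fix $\bm{C}$. Both $w_i$ and $\beta$ lie in $[0,1]$, and $w_i$ is nondecreasing in $x_i$. Moreover, $\beta$ is nondecreasing in every offer, since it equals $0$ while $S=0$ and equals $\big(1-\sum_j(C_j-x_j)^+/S\big)^+$ once $S>0$.

As a function of $x_i$, the penalty $\phi_i/\LRT=(X-T)^+w_i$ is zero up to the threshold beyond which $X-T$ and $x_i-C_i$ are both positive. It is continuous there, being at most $\min\{(X-T)^+,(x_i-C_i)^+\}$. Beyond the threshold, $\partial w_i/\partial x_i=(1-w_i)/S$. By the product rule, its slope everywhere except at the threshold is
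\[
m_i:=\big(\beta+(1-\beta)w_i\big)\,\mathbbm{1}_{\{\beta>0,\ w_i>0\}}.
\]
The first factor equals $1-(1-\beta)(1-w_i)$, so $m_i$ lies in $[0,1]$ and is nondecreasing in $x_i$. Thus $\phi_i$ is convex and $\LRT$-Lipschitz in $x_i$, and $\pi_i$ is concave in $x_i$. By \eqref{eq:as} and bounded convergence,
\begin{equation}\label{eq:der}
\frac{\partial\pi_i}{\partial x_i}=\rho-\E\big[u'(d^0+C_i-x_i)+\LRT\, m_i\big],
\end{equation}
with one-sided derivatives at $0$ and $\Cbar$.

\medskip
\emph{Step 2: Summing over prosumers.} If $X\leq T$, then $\beta=0$ and both sides of \eqref{eq:key} vanish. If $X>T$, then $\beta>0$, exactly $K$ of the $w_i$ are positive, and they add up to one. Hence
\[
\sum_i m_i=K\beta+(1-\beta)=1+(K-1)\beta,
\]
which proves \eqref{eq:key}. At a symmetric profile $x\bm{1}$, the $N$ derivatives \eqref{eq:der} coincide by exchangeability. Each therefore equals their average, which by \eqref{eq:key} is $\rho-p(x)$, with $p$ as in \eqref{eq:p}.

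The first term of \eqref{eq:p} is nondecreasing in $x$ because $u$ is concave. The third is nondecreasing because $K$ and $\beta$ are. The second is strictly increasing because $T$ has support $[0,N\Cbar]$. So $p$ is strictly increasing. It is also continuous, by bounded convergence: at any given $x$, the three integrands are continuous on the almost sure event \eqref{eq:as}, since $K$ is then locally constant and $\beta$ is continuous wherever $K\geq1$.

\medskip
\emph{Step 3: The symmetric response.} Each $\pi_i$ is concave in $x_i$, with slope $\rho-p(x)$ at $x\bm{1}$. So $x\bm{1}$ is a Nash equilibrium if and only if
\[
\rho\leq p(0)\ \text{ when } x=0,\qquad \rho=p(x)\ \text{ when } 0<x<\Cbar,\qquad \rho\geq p(\Cbar)\ \text{ when } x=\Cbar.
\]
Since $p$ is continuous and strictly increasing, exactly one $x$ qualifies. It is given by \eqref{eq:x}, and is continuous in $\rho$.

\medskip
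\emph{Step 4: The aggregator's price.} The profit $\Pi(\rho):=(\LDA-\rho)X^*(\rho)$ is continuous. It vanishes at $\rho=0$, because $p(0)\geq0$, and it is nonpositive for $\rho\geq\LDA$. A maximizer over the compact interval $[0,\max\{\LDA,0\}]$ is therefore a maximizer over $[0,\infty)$, and gives a Stackelberg equilibrium. Finally, \eqref{eq:curv} says that $\Pi''(\rho)<0$. If it holds for all $\rho>0$, then $\Pi$ is strictly concave on $[0,\infty)$ and has only one maximizer. \qed

\subsection{Proof of Proposition \ref{prop:price}}

By \eqref{eq:x}, $\Pi$ vanishes on $[0,\rho_{\min}]$ and has the sign of $\LDA-\rho$ for $\rho>\rho_{\min}$. This settles the case $\LDA\leq\rho_{\min}$. If $\LDA>\rho_{\min}$, it shows that every maximizer lies in $(\rho_{\min},\LDA)$. No maximizer exceeds $\rho_{\max}$, since $\Pi(\rho)=(\LDA-\rho)N\Cbar$ is strictly decreasing for $\rho\geq\rho_{\max}$. All maximizers thus lie in the closure of $I$, on which $\Pi$ is strictly concave by \eqref{eq:curv} and continuity. A maximizer exists by Theorem \ref{thm:main}, so there is exactly one. \qed

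\end{document}
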